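\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\ }}{\mbox{\,$\blacksquare$}\par\medskip}
\allowdisplaybreaks

\begin{document}

\title{Offline Age Minimization in Energy Harvesting Line Networks: Waiting Is Worth at Most One Battery Unit per Node}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study status updating over a line of energy harvesting nodes with fixed hop delays and interference among consecutive hops. Each transmission costs one energy packet, and energy arrival times are known in advance. Arafa and Ulukus showed that, with two hops and infinite batteries, the total age of information is minimized by {\it just-in-time} policies, under which updates never wait. For any number of hops and any battery sizes, we show that every policy is dominated, for all non-decreasing age penalties at once, by a just-in-time policy that needs at most one more unit of battery capacity per node. For infinite batteries, this gives two explicit schedules, computable in linear time, one of which is optimal for any given penalty. For the total age and batteries of size at least $B$, we show that without the extra unit the best just-in-time policy is within a factor $1+1/B$ of optimal, that this factor is tight, and that this policy can be found in polynomial time. Exact minimization of the total age with finite batteries takes polynomial time for two half-duplex hops, and is strongly NP-hard when the number of hops is part of the input.
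\end{abstract}

\section{Introduction}

A source reports on a physical process to a destination through a chain of relays. Every transmitter runs on harvested energy, which it stores in a battery of finite or infinite size. The {\it age of information} is the difference between the current time and the time stamp of the newest update at the destination. The goal is to keep it small throughout a session of given length.

Offline scheduling under energy harvesting was first developed for throughput and completion time. Single links are treated in \cite{yang,tutuncuoglu}, and two-hop networks in \cite{gunduz,orhan}.

Age has been studied for queues in \cite{kaul}, under non-linear penalties in \cite{sun}, and for multi-hop networks without energy harvesting in \cite{bedewy,tripathi}. References \cite{yates,bacinoglu15} introduce harvested energy, and \cite{bacinoglu15} solves the offline single-hop problem with zero delay. Optimal online single-hop policies for finite batteries and Poisson energy arrivals are found in \cite{arafa20,bacinoglu19}. Reference \cite{chen} proves NP-hardness of a scheduling problem in multi-hop harvesting networks, in which the age is taken over many sensing nodes.

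The closest work is that of Arafa and Ulukus \cite{AU17}, with its journal version \cite{AU19}. They consider two half-duplex hops, infinite batteries, the total age, and a prescribed number of updates. They prove that updates should reach the relay just in time to be forwarded, so that the source and the relay act as one combined node, and they solve the resulting single-hop problem. They also remark, without proof, that the just-in-time principle extends to more hops. A companion paper \cite{AUdelay} treats one hop with energy-dependent delays, and illustrates numerically how the number of updates affects the age.

We keep the offline setting of \cite{AU17}, and allow any number of hops, interference within any groups of consecutive hops, any battery sizes, any non-decreasing age penalty, and a free number of updates. Two obstacles appear. First, the argument of \cite{AU17} postpones source transmissions, which never raises the age at any instant. With three hops, several updates can be in flight, and there are policies that no just-in-time policy matches at every instant. Second, postponing a transmission can make a finite battery overflow, so just-in-time forwarding can be strictly suboptimal already for two hops.

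We begin with the combined node, whose latency and minimum update spacing are now two different numbers. We solve its problem explicitly for infinite batteries (Theorem~\ref{thm_inf}), and by one linear program for arbitrary batteries (Theorem~\ref{thm_lp}). Our main result, Theorem~\ref{thm_main}, states that one extra unit of capacity per node, with no extra energy, makes up for anything that waiting can achieve. Its proof compares the distributions of the age over time. With infinite batteries the extra unit is immaterial, so the network problem is solved exactly. This proves the remark of \cite{AU17,AU19} when the number of updates is free; we show by example that it can fail when this number is prescribed. Finally, for the total age and finite batteries, we find the exact worst-case loss of just-in-time forwarding (Theorem~\ref{thm_price}), solve the half-duplex two-hop problem in polynomial time, and show that the general problem is strongly NP-hard even though it has one source and one route (Theorem~\ref{thm_exact}).

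\section{System Model and Problem Formulation}

There are $M$ transmitting nodes, and node $1$ is the source. Hop $m$ leads from node $m$ to the next node and takes $d_m>0$ time units. Hop $M$ ends at the destination. Let $D_m\triangleq d_1+\dots+d_m$, $D_0\triangleq0$ and $D\triangleq D_M$.

Interference is described by a list of {\it groups} of consecutive hops, which together cover all hops. At most one transmission may be in progress in a group at a time; one may start just as another ends. Half-duplex relays correspond to the groups $\{m,m+1\}$, full-duplex relays to singletons, and longer interference ranges to larger groups. We define
\begin{align}
\Delta\triangleq\max_{\text{groups }\{p,\dots,q\}}(d_p+\dots+d_q)\leq D.
\end{align}

The source may generate updates at any times in the session $[0,T]$. Nodes may hold, drop and reorder updates, but can send only updates that they have generated or fully received. The age is $a(t)\triangleq t-U(t)$, where $U(t)$ is the largest time stamp delivered by time $t$, or $0$ if there is none. Given a non-decreasing penalty $f:[0,\infty)\to[0,\infty)$, the cost is
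\begin{align}
A_T\triangleq\int_0^Tf(a(t))\,dt.
\end{align}
The choice $f(a)=a$ gives the {\it total age}. We assume $L\triangleq T-D>0$, since otherwise all policies have the same cost.

The {\it local time} of node $m$ is real time minus $D_{m-1}$. An update that never waits leaves all nodes at the same local time.

Node $m$ has an initially empty battery of size $B_m\in\{1,2,\dots\}\cup\{\infty\}$, and harvests unit energy packets at known times in the session. There are $K$ packets in the whole network. A transmission uses one packet when it starts, possibly one that arrives at that instant. Packets that do not fit in the battery are lost. For an interval $I$ of local time, let $E_m(I)$ and $X_m(I)$ count the energy arrivals and the transmission starts at node $m$.

At each event, the battery level $b$ becomes $\min\{B_m,b+\text{arrivals}-\text{starts}\}$. Unrolling this recursion, the level after time $v$ is the least of $(E_m-X_m)((-\infty,v])$ and the numbers $B_m+(E_m-X_m)((u,v])$, $u\leq v$. Hence the level stays non-negative if and only if the {\it energy causality constraints} and the {\it battery constraints} hold:
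\begin{align}
X_m((-\infty,v])&\leq E_m((-\infty,v]),\quad\forall v, \label{eq_caus}\\
X_m(I)&\leq B_m+E_m(I),\quad\forall\text{ intervals }I. \label{eq_batt}
\end{align}
The type of the interval in (\ref{eq_batt}) does not matter, as there are finitely many events. The problem is
\begin{align}\label{opt_main}
A^*({\bm B})\triangleq\inf\quad&A_T\nonumber\\
\mbox{s.t.}\quad&\text{(\ref{eq_caus}) and (\ref{eq_batt}) for all }m,\text{ no interference}.
\end{align}

Deleting transmissions preserves these constraints. We therefore discard updates that are not delivered by $T$, or that are delivered after one at least as fresh, and keep only the first transmission of an update on each hop. Let the remaining updates have time stamps $g_1<\dots<g_n$, and let node $m$ send update $i$ at local time $\tau_{m,i}$. Then
\begin{align}
0\leq g_i\leq\tau_{1,i}\leq\dots\leq\tau_{M,i}\triangleq r_i\leq L,
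\end{align}
and $r_1<\dots<r_n$. Update $i$ is delivered at real time $r_i+D$. We call $[g_i,r_i]$ its {\it span}. A policy is {\it just-in-time} if every span is a single point.

We have $a(t)=t$ for $t<D$. For $0\leq t\leq L$ we have $a(t+D)=D+\alpha(t)$, where
\begin{align}\label{eq_alpha}
\alpha(t)\triangleq t-\max\left(\{0\}\cup\{g_i:r_i\leq t\}\right).
\end{align}
Replacing a span by a subinterval cannot increase $\alpha$ anywhere. Let $\phi(x)\triangleq f(D+x)$ and $G(y)\triangleq\int_0^y\phi(x)dx$. With $g_0=r_0\triangleq0$ and $g_{n+1}=r_{n+1}\triangleq L$, integration over each $[r_i,r_{i+1})$ gives
\begin{align}\label{eq_cost}
A_T=\int_0^Df+\sum_{i=0}^n\big[G(r_{i+1}-g_i)-G(r_i-g_i)\big].
\end{align}
The function $G$ is continuous and convex, $G(0)=0$, and
\begin{align}\label{eq_sub}
G(\tilde y)-G(y)\geq\phi(y)(\tilde y-y),\quad y,\tilde y\geq0.
\end{align}
For the total age, (\ref{eq_cost}) reads $A_T=D^2/2+DL+S/2$, where
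\begin{align}\label{eq_S}
S\triangleq2\int_0^L\alpha=\sum_{i=0}^n\big[(r_{i+1}-g_i)^2-(r_i-g_i)^2\big].
\end{align}

The next two lemmas express the effect of interference in terms of spans.

\begin{lemma}\label{lem_space}
Every feasible policy satisfies $r_{i+1}-g_i\geq\Delta$ for $1\leq i<n$. A just-in-time policy is free of interference if and only if its time stamps are at least $\Delta$ apart.
\end{lemma}

\begin{Proof}
Let the group $\{p,\dots,q\}$ attain $\Delta$. The transmissions of updates $i$ and $i+1$ in this group do not overlap, and last $2\Delta$ in total. They all lie in the real-time interval $[g_i+D_{p-1},r_{i+1}+D_q]$, whose length is $r_{i+1}-g_i+\Delta$. This proves the first claim, and necessity in the second. Conversely, a just-in-time update with stamp $c$ occupies any group $\{p,\dots,q\}$ only during $[c+D_{p-1},c+D_q]$, which has length at most $\Delta$.
\end{Proof}

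\begin{lemma}\label{lem_two}
For two half-duplex hops, it suffices to consider policies with $\tau_{1,i}=g_i$ and
\begin{align}\label{eq_sep}
g_{i+1}-r_i\geq\Delta,\quad1\leq i<n.
\end{align}
All such policies are free of interference.
\end{lemma}

\begin{Proof}
We follow the idea of \cite[Sec.~II]{AU17}. Let the source sample whenever it transmits, and let the relay always send the freshest update it has received. This changes no transmission time, so it is feasible for any batteries, and it does not increase the age. Discard useless transmissions as above. Update $i+1$ then reaches the relay after the relay has started sending update $i$. By the half-duplex constraint, the source starts sending it no earlier than $r_i+D=r_i+\Delta$. Conversely, under (\ref{eq_sep}) only one update is in the network at a time.
\end{Proof}

In statements about polynomial time, the data are rational, energy packets are listed individually, and $G$ is assumed to take rational values, computable in polynomial time, at rational points. This assumption on $G$ holds for the total age.

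\section{Solution Building Block:\\The Combined Node}

In this section we optimize over just-in-time policies. Such a policy is a {\it schedule} of time stamps $0\leq c_1<\dots<c_n\leq L$. Let $c_0\triangleq0$, $c_{n+1}\triangleq L$ and $y_k\triangleq c_k-c_{k-1}$. By Lemma~\ref{lem_space} and (\ref{eq_cost}), the problem is
\begin{align}\label{opt_jit}
\min_{n,{\bm c}}\quad&\sum_{k=1}^{n+1}G(y_k)\nonumber\\
\mbox{s.t.}\quad&y_k\geq\Delta,\quad2\leq k\leq n\nonumber\\
&k\leq E_m((-\infty,c_k])\nonumber\\
&k-j+1\leq B_m+E_m([c_j,c_k]),
\end{align}
where the last two constraints range over all $m$ and $1\leq j\leq k\leq n$. We denote the corresponding least value of $A_T$ by $A^J({\bm B})$.

\subsection{Infinite Batteries}

Let $N$ be the smallest number of packets harvested by a node. For $k\leq N$, let $\sigma_k$ be the largest, over the nodes, of the local time of the $k$th arrival. The earliest possible time stamps are
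\begin{align}
e_1\triangleq\max\{0,\sigma_1\},\quad e_k\triangleq\max\{\sigma_k,e_{k-1}+\Delta\}.
\end{align}
The energy constraints in (\ref{opt_jit}) may be replaced by $c_k\geq e_k$. The largest feasible number of updates, $n^*$, is the number of indices $k\leq N$ with $e_k\leq L$.

\begin{definition}\label{def_sched}
For $0\leq n\leq n^*$, let $H$ be the least concave majorant of the points $(0,0),(1,e_1),\dots,(n,e_n),(n+1,L)$, and let $h_k\triangleq H(k)-H(k-1)$. Define the schedule ${\bm c}^{(n)}$ as follows.

(a) If $n\leq1$ or $h_n\geq\Delta$, set $c_k=H(k)$.

(b) Otherwise, set $c_n=\max\{e_n,(L+(n-1)\Delta)/2\}$ and $c_k=c_n-(n-k)\Delta$ for $1\leq k<n$.
\end{definition}

For fixed $n$, this adapts the balancing solutions of \cite{bacinoglu15,AU17}. That such solutions minimize all convex costs at once is a classical phenomenon \cite{veinott}. We include a direct proof, which also lets us determine $n$.

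\begin{lemma}\label{lem_fixed}
With infinite batteries, ${\bm c}^{(n)}$ is feasible, and for every $f$ it is optimal among schedules with $n$ updates. In case (a), it is optimal among schedules with at most $n$ updates.
\end{lemma}

\begin{Proof}
Let $0\leq\tilde c_1\leq\dots\leq\tilde c_n\leq L$ satisfy $\tilde c_k\geq e_k$, and put $\delta_k\triangleq\tilde c_k-c_k$. By (\ref{eq_sub}) and summation by parts, the cost of $\tilde{\bm c}$ minus that of ${\bm c}$ is at least
\begin{align}\label{eq_abel}
\sum_{k=1}^n\big(\phi(y_k)-\phi(y_{k+1})\big)\delta_k.
\end{align}

In case (a), $e_k\leq H(k)\leq L$ and the $h_k$ are non-increasing, so ${\bm c}$ is feasible. If $y_k>y_{k+1}$, then $k$ is a corner of $H$, so $c_k=e_k$ and $\delta_k\geq0$. Thus (\ref{eq_abel}) is non-negative. We did not use the spacing of $\tilde{\bm c}$. Hence the bound also covers shorter schedules, padded at no cost with entries equal to $L$.

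In case (b), we claim that $h_1=h_n$. Otherwise, let $j$ be the last corner of $H$ in $\{1,\dots,n-1\}$. Then $h_n=h_{j+1}\geq e_{j+1}-e_j\geq\Delta$, a contradiction. So $h_1<\Delta$, which gives $e_n<n\Delta$ and $L<(n+1)\Delta$, and therefore $y_1<\Delta$. The schedule is feasible, because $c_k\geq e_n-(n-k)\Delta\geq e_k$ and $L\geq e_n\geq(n-1)\Delta$. Also $y_{n+1}\leq y_1$, with equality unless $c_n=e_n$. Now (\ref{eq_abel}) equals
\begin{align}
\big(\phi(\Delta)-\phi(y_1)\big)(\delta_n-\delta_1)+\big(\phi(y_1)-\phi(y_{n+1})\big)\delta_n.\nonumber
\end{align}
For feasible $\tilde{\bm c}$, the spacing constraints give $\delta_n\geq\delta_1$. Both terms are then non-negative.
\end{Proof}

\begin{theorem}\label{thm_inf}
Let all batteries be infinite and $n^*\geq1$. For every non-decreasing $f$, one of ${\bm c}^{(n^*)}$ and ${\bm c}^{(n^*-1)}$ solves problem (\ref{opt_jit}). These two schedules do not depend on $f$, and are found from $\Delta$ and the sorted arrival times in $O(MN)$ arithmetic operations.
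\end{theorem}

\begin{Proof}
Let $n=n^*-1$. By Lemma~\ref{lem_fixed}, it remains to show that in case (b) no schedule with $k<n$ updates beats ${\bm c}^{(n)}$. We have $L\geq e_{n+1}\geq n\Delta$, so $L/(k+1)\geq\Delta$. By Jensen's inequality, and since $G(y)/y$ is non-decreasing, such a schedule costs at least
\begin{align}
(k+1)G\left(\frac{L}{k+1}\right)\geq L\frac{G(\Delta)}{\Delta}.
\end{align}
In case (b), all $y_j$ of ${\bm c}^{(n)}$ are at most $\Delta$, so it costs at most $LG(\Delta)/\Delta$. Finally, the $e_k$ take $O(MN)$ operations, and the concave majorant of points sorted by abscissa takes $O(N)$.
\end{Proof}

Both candidates are needed. Take one hop with $d_1=1$, $L=3/2$ and two packets at time $0$. The candidates have ${\bm y}=(\frac34,\frac34)$ and ${\bm y}=(\frac14,1,\frac14)$. The first is strictly better for $\phi(x)={\bf1}\{x>\frac34\}$, and the second for $\phi(x)={\bf1}\{x>\frac14\}$.

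\subsection{Arbitrary Batteries}

The battery constraints are not convex in ${\bm c}$, and tracking all battery levels takes a number of states exponential in $M$. We instead restrict the time stamps to a finite set, and then use a linear program. The following lemma also covers the two-hop problem, for later use.

\begin{lemma}\label{lem_grid}
One can compute in polynomial time a finite set $\mathcal C\subset[0,L]$, independent of $f$, that contains all time stamps of some optimal solution of (\ref{opt_jit}). For two half-duplex hops, $\mathcal C$ also contains all $g_i$ and $r_i$ of some optimal solution of (\ref{opt_main}) of the form in Lemma~\ref{lem_two}.
\end{lemma}

\begin{Proof}
In both problems a policy is determined by its spans. The constraints are (\ref{eq_sep}) and the last two lines of (\ref{opt_jit}), applied to each node's own transmission times. These are closed conditions, $n\leq K$, and (\ref{eq_cost}) is continuous. So an optimum exists.

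Let $\mathcal P$ consist of $0$, $L$ and all local arrival times in $[0,L]$. Suppose that transmission times outside $\mathcal P$ move continuously, keeping their order, and stop no later than when one of them reaches $\mathcal P$. Then no arrival leaves any of the closed intervals in the energy constraints, so these constraints continue to hold.

Call a span {\it anchored} if both its ends are in $\mathcal P$; this includes the spans indexed $0$ and $n+1$. Choose an optimum with the most anchored spans. If an unanchored span is not a point, move an end that is outside $\mathcal P$ inward until it meets $\mathcal P$ or the other end, and repeat if needed. This keeps feasibility and optimality. We may thus assume that all unanchored spans are points outside $\mathcal P$.

Let $i<j$ be consecutive anchored indices. For $i\leq k<j$, put $x_k\triangleq r_{k+1}-g_k$. These numbers sum to $r_j-g_i$, and the cost depends on the points between $i$ and $j$ only through $\sum_kG(x_k)$. The spacing and boundary constraints read $x_k\geq\mu_k$, where
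\begin{align}
\mu_k\triangleq(r_k-g_k)+(r_{k+1}-g_{k+1})+\Delta{\bf1}\{1\leq k<n\}\nonumber
\end{align}
does not depend on the positions of those points. As in \cite{AUdelay}, consider the water-filling vector $x_k^*=\max\{\lambda,\mu_k\}$, with $\lambda\geq0$ chosen to match the sum. By (\ref{eq_sub}),
\begin{align}
\sum_k\big[G(x_k)-G(x_k^*)\big]\geq\sum_k\big(\phi(x_k^*)-\phi(\lambda)\big)(x_k-x_k^*)\geq0.\nonumber
\end{align}
Move ${\bm x}$ linearly to ${\bm x}^*$. Spacing is preserved, and by convexity the cost never exceeds its initial value. No point reaches $\mathcal P$, since at the first such moment we would have an optimum with more anchored spans. So we may assume ${\bm x}={\bm x}^*$.

The points between $i$ and $j$ are now determined by $g_i,r_i,g_j,r_j\in\mathcal P$, by $j-i$, and by whether $i=0$ and whether $j=n+1$. There are $O(K^5)$ possibilities, each giving at most $K$ points. Let $\mathcal C$ consist of these points and $\mathcal P$.
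\end{Proof}

\begin{theorem}\label{thm_lp}
For any number of hops and any battery sizes, problem (\ref{opt_jit}) can be solved exactly in polynomial time.
\end{theorem}

\begin{Proof}
Write $\mathcal C=\{0=p_0<\dots<p_Q=L\}$. Let $z_j\in\{0,1\}$ indicate an update with stamp $p_j$, and let $z[i,j]\triangleq z_i+\dots+z_j$. Let $\kappa_{ij}$ be the least of the numbers $E_m((-\infty,p_j])$ and $B_m+E_m([p_i,p_j])$ over all $m$, further capped at $1$ if $p_j-p_i<\Delta$. A schedule is feasible exactly when $z[i,j]\leq\kappa_{ij}$ for all $i\leq j$.

For $t\in[p_j,p_{j+1})$, telescoping back to the latest update gives
\begin{align}
\phi(\alpha(t))=\phi(t-p_j)+\!\!\sum_{\substack{1\leq i\leq j\\z[i,j]=0}}\!\!\big[\phi(t-p_{i-1})-\phi(t-p_i)\big].\nonumber
\end{align}
Let $w_{ij}\geq0$ be the integral of the bracket over $[p_j,p_{j+1})$, which is a signed sum of four values of $G$. Up to an additive constant, our problem is the integer version of
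\begin{align}
\min_{{\bm z},{\bm\xi}\geq0}\quad&\sum_{1\leq i\leq j<Q}w_{ij}\xi_{ij}\nonumber\\
\mbox{s.t.}\quad&z[i,j]+\xi_{ij}\geq1,\quad1\leq i\leq j<Q\nonumber\\
&z[i,j]\leq\kappa_{ij},\quad0\leq i\leq j\leq Q.
\end{align}
In every row, the nonzero coefficients of ${\bm z}$ are consecutive ones, and the column of each $\xi_{ij}$ is a unit vector. Such a matrix is totally unimodular. The right-hand sides are integers, so every vertex is integral, and an optimal vertex can be found in polynomial time \cite{schrijver}.
\end{Proof}

\section{Line Network:\\Solution of Problem (\ref{opt_main})}

\subsection{Reduction to the Combined Node}

We now compare arbitrary policies with just-in-time ones. Giving the restricted class slightly more resources is a familiar device in the analysis of algorithms \cite{sleator}. Here one unit of storage per node is enough. We use the convention $\infty+1=\infty$.

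\begin{theorem}\label{thm_main}
For every policy feasible with batteries ${\bm B}$, there is a just-in-time policy, feasible with the same energy arrivals and batteries ${\bm B}+{\bm1}$, whose age $a'$ satisfies
\begin{align}\label{eq_dom}
|\{t\in[0,T]:a'(t)>\theta\}|\leq|\{t\in[0,T]:a(t)>\theta\}|
\end{align}
for all $\theta$, where $|\cdot|$ is Lebesgue measure. Consequently, for every non-decreasing $f$,
\begin{align}\label{eq_sandwich}
A^J({\bm B}+{\bm1})\leq A^*({\bm B})\leq A^J({\bm B}).
\end{align}
\end{theorem}

\begin{Proof}
We may assume $n\geq1$. Put $j_1=1$ and $c_1=r_1$. Given $c_k$, let $j_{k+1}$ be the smallest $j\leq n$ with $g_j>c_k$, and set
\begin{align}\label{eq_greedy}
c_{k+1}=\max\{r_{j_{k+1}},c_k+\Delta\}.
\end{align}
The schedule ends at $c_k$ if there is no such $j$, or if (\ref{eq_greedy}) exceeds $L$. By Lemma~\ref{lem_space}, it is free of interference.

We first check energy. At every node, $\tau_{m,j_1}\leq c_1$ and
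\begin{align}
c_{k-1}<g_{j_k}\leq\tau_{m,j_k}\leq r_{j_k}\leq c_k,\quad k\geq2.
\end{align}
So there is an old transmission no later than the first new one, and another between any two consecutive new ones. The new counts therefore satisfy $X_m'((-\infty,v])\leq X_m((-\infty,v])$ and $X_m'(I)\leq X_m(I)+1$. This gives (\ref{eq_caus}), and (\ref{eq_batt}) with $B_m+1$.

Next, we compare $\alpha$ with its counterpart $\alpha'$ for the new schedule. Consider the disjoint windows $W_k\triangleq[c_k,c_k+\Delta)\cap[0,L]$.

Suppose $t\in[0,L]$ lies in no window. If $t<c_1$, then $\alpha'(t)=\alpha(t)=t$. Otherwise, let $c_k$ be the last stamp not exceeding $t$, so that $t\geq c_k+\Delta$. If an old update had $g_j>c_k$ and $r_j\leq t$, then (\ref{eq_greedy}) would give $c_{k+1}\leq t$, contrary to the choice of $k$. Hence $\alpha(t)\geq t-c_k=\alpha'(t)$.

Now fix a window $W_k$ and $\theta\geq0$. On $W_k$ we have $\alpha'(t)=t-c_k$, so $\alpha'\leq\theta$ on a subset of measure $\min\{\theta,|W_k|\}$. We claim that
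\begin{align}\label{eq_window}
|\{t\in W_k:\alpha(t)\leq\theta\}|\leq\theta.
\end{align}
This is clear if $\theta\geq\Delta$, so let $\theta<\Delta$. Since $W_k\subset[r_1,L]$, the set in (\ref{eq_window}) is covered by those intervals $[r_i,g_i+\theta]$, $1\leq i\leq n$, that are non-empty. Each has length at most $\theta$. By Lemma~\ref{lem_space}, for $i<j$,
\begin{align}
r_j-(g_i+\theta)\geq\Delta-\theta,
\end{align}
so they are separated by gaps of length at least $\Delta-\theta$. If $W_k$ meets at most one of them, (\ref{eq_window}) holds. Otherwise $W_k$ contains a whole gap, and the measure is at most $\Delta-(\Delta-\theta)=\theta$. This proves the claim.

Thus, on each window and on the complement of their union, $\alpha'$ exceeds $\theta$ for no longer than $\alpha$ does. Both ages equal $t$ before time $D$, and both are at least $D$ afterwards, so (\ref{eq_dom}) follows. It says that $a'$ is stochastically smaller than $a$ at a uniformly random time. Hence $\int f(a')\leq\int f(a)$, which is the first inequality in (\ref{eq_sandwich}). The second holds by definition.
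\end{Proof}

\begin{corollary}\label{cor_inf}
Let all batteries be infinite. For any number of hops and every non-decreasing $f$, the better of ${\bm c}^{(n^*)}$ and ${\bm c}^{(n^*-1)}$ solves problem (\ref{opt_main}) if $n^*\geq1$. If $n^*=0$, sending nothing is optimal.
\end{corollary}

\subsection{The Cost of Omitting the Extra Unit}

In the rest of this section, $f(a)=a$. Our lower bounds use the following networks.

Fix an integer $n\geq1$, put $L=n+1$, and fix a finite set $\mathcal T\subset[0,L]$. A {\it blackout} $(u,v;b)$ is an open interval $(u,v)$ with $u\geq0$, together with an integer $b\geq1$. Given a list of blackouts, create one node for each, ordered from the source by non-increasing $v$. The node of $(u,v;b)$ has battery size $b$. It harvests $b$ packets at local time $0$, and one at each local time in $\mathcal T\setminus(u,v)$. Append a last node, with any battery size, that harvests one packet at each of the local times $1,\dots,n$. The relays are half-duplex, and the hop delays are equal, with $D\leq1/2$.

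\begin{lemma}\label{lem_black}
In this network, every feasible policy has at most $n$ updates, satisfies $r_i\geq i$, and has at most $b$ spans contained in each blackout $(u,v;b)$. Conversely, let $i\in[g_i,r_i]\subset[i-\frac14,i+\frac14]$ and $g_i,r_i\in\mathcal T$ for $1\leq i\leq n$. If each blackout $(u,v;b)$ contains at most $b$ of these intervals, then they are the spans of a feasible policy.
\end{lemma}

\begin{Proof}
The first part follows from (\ref{eq_caus}) at the last node, and from (\ref{eq_batt}) with $I=(u,v)$ at the others.

For the converse, let the node of $(u,v;b)$ send update $i$ at local time $r_i$ if $r_i\geq v$, and at $g_i$ otherwise. Let the last node send it at $r_i$. By the ordering of the nodes, these times are non-decreasing along the line. There is no interference, since $r_i+D\leq g_{i+1}$. The last node uses each packet before the next one arrives. Any other node pays for a transmission outside its blackout with the packet that arrives at that instant. It transmits inside its blackout only for spans contained in it, and its $b$ stored packets pay for those.
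\end{Proof}

\begin{theorem}\label{thm_price}
Let $f(a)=a$, and let $B_m\geq B$ for all $m$, where $B$ is a positive integer. Then
\begin{align}
A^J({\bm B})\leq\left(1+\frac1B\right)A^*({\bm B}).
\end{align}
For each $B$, no smaller factor holds for all line networks, even with half-duplex relays and all batteries equal to $B$.
\end{theorem}

\begin{Proof}
Fix a feasible policy, and let $\beta\triangleq1+1/B$. If $L<B\Delta$, the schedule of Theorem~\ref{thm_main} has at most $B$ updates. It then satisfies (\ref{eq_batt}) with the original batteries, and we are done. So assume $L\geq B\Delta$.

The intervals $I_i\triangleq[g_i,r_{i+1}]$, $0\leq i\leq n$, cover $[0,L]$. Those containing a given $t$ have consecutive indices, and $I_{i-1}\cap I_i=[g_i,r_i]$. The length of their union is therefore
\begin{align}
\ell(t)=\sum_{i=0}^n|I_i|{\bf1}\{t\in I_i\}-\sum_{i=1}^n(r_i-g_i){\bf1}\{t\in[g_i,r_i]\}.\nonumber
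\end{align}
By (\ref{eq_S}), $\int_0^L\ell=S$. Let $s(t)\triangleq\max\{\ell(t),\Delta\}$. By Lemma~\ref{lem_space}, only $I_0$ and $I_n$ can be shorter than $\Delta$. If one of them has length $x<\Delta$, it contributes at most $x(\Delta-x)\leq\Delta^2/4$ to $\int(s-\ell)$. Hence $\int_0^Ls\leq S+\Delta^2/2$.

Define the measure $\nu(dt)=dt/s(t)$ on $[0,L]$; this reciprocal weighting resembles that in the Caro--Wei bound for independent sets \cite{alon}. Since $s\geq|I_i|$ on $I_i$, we have $\nu(I_i)\leq1$. Define a schedule by
\begin{align}
\nu([0,c_k])=k\beta,\quad1\leq k\leq\nu([0,L])/\beta.
\end{align}

We check that it is feasible. Since $s\geq\Delta$, its stamps are at least $\beta\Delta$ apart. Since $\nu([0,L])\leq n+1$, it has at most $n$ updates. Also $\nu([0,r_k])\leq k<k\beta$, so $c_k>r_k$. Every node has sent $k$ old updates by local time $r_k$, so (\ref{eq_caus}) holds.

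For (\ref{eq_batt}), it suffices to consider $[u,v]=[c_k,c_{k+q-1}]$ with $q>B$. Then $\nu([u,v])=(q-1)\beta\geq q$. Let $i\geq0$ be the last index with $g_i<u$. Let $j$ be the first index in $\{i+1,\dots,n\}$ with $r_j>v$, or $n+1$ if there is none. The intervals $I_i,\dots,I_{j-1}$ cover $[g_i,v]$, and $\nu([g_i,u))>0$. Hence $q<j-i$. The spans $i+1,\dots,j-1$ lie in $[u,v]$, so the counts of the old policy give
\begin{align}
q\leq j-i-1\leq X_m([u,v])\leq B_m+E_m([u,v]),
\end{align}
as required.

The stamps cut $[0,L]$ into intervals $I$ with $\nu(I)\leq\beta$. By the Cauchy--Schwarz inequality, $|I|^2\leq\nu(I)\int_Is$. Summing, the value of (\ref{eq_S}) for the new schedule satisfies
\begin{align}
S'\leq\beta(S+\Delta^2/2)\leq\beta S+\Delta^2\leq\beta S+DL/B.
\end{align}
Its total age $D^2/2+DL+S'/2$ is therefore at most $\beta A_T$.

For tightness, fix $R\geq1$ and $0<\epsilon\leq1/4$. Let $n=R(B+1)$, $\mathcal T=\{i\pm\epsilon:1\leq i\leq n\}$ and $u_l=1+(l-1)(B+1)$. Apply Lemma~\ref{lem_black} to the blackouts $(u_l-\epsilon,u_{l+1}+\epsilon;B)$, $1\leq l\leq R$, with a last battery of size $B$. Each blackout contains exactly $B$ of the spans $[i-\epsilon,i+\epsilon]$. These spans are thus feasible, and have $S\to L$ as $\epsilon\to0$. The blackouts cover $[1,L]$, so a just-in-time policy has at most $RB$ updates, and hence $S\geq L^2/(RB+1)$. As $\epsilon,D\to0$,
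\begin{align}\label{eq_ratio}
\liminf\frac{A^J({\bm B})}{A^*({\bm B})}\geq\frac{L}{RB+1}=1+\frac{R}{RB+1},
\end{align}
and the right side tends to $1+1/B$ as $R\to\infty$.
\end{Proof}

Taking $R=1$ in (\ref{eq_ratio}) shows that the extra unit in Theorem~\ref{thm_main} cannot be dropped for any finite $B$, even with two hops. Theorems~\ref{thm_lp} and \ref{thm_price} give a polynomial-time $(1+1/B)$-approximation of the least total age for any number of hops.

\subsection{Exact Solution with Finite Batteries}

\begin{theorem}\label{thm_exact}
Let $f(a)=a$. For two half-duplex hops and any battery sizes, problem (\ref{opt_main}) can be solved exactly in polynomial time. If the number of hops and the battery sizes are part of the input, it is strongly NP-hard, even with half-duplex relays and equal hop delays.
\end{theorem}

\begin{Proof}
For two hops we use Lemmas~\ref{lem_two} and \ref{lem_grid}. Form a graph with states $(g,r,b_1,b_2)$. Here $g\leq r$ are in $\mathcal C$, and $b_1,b_2\leq K$ are the battery levels just after the source transmits at $g$ and the relay at $r$. For a next span $[g',r']$ with $g'\geq r+\Delta$, the battery recursion determines whether both nodes can transmit, and their new levels. If they can, add an arc of cost $G(r'-g)-G(r'-g')$. Add similar arcs from an initial state with $g=0$, using the initially empty batteries and no spacing requirement. Join every state to a terminal one at cost $G(L-g)$. The graph is acyclic and of polynomial size. By (\ref{eq_cost}), a shortest path gives an optimal policy.

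For hardness we reduce from minimum vertex cover, which is NP-hard \cite{karp}. Given a graph on $\{1,\dots,V\}$, let
\begin{align}
n=3V+1,\quad\epsilon=\frac1{4V},\quad\epsilon'=\epsilon-\epsilon^2,
\end{align}
and $\mathcal T=\{i,i\pm\epsilon,i\pm\epsilon':1\leq i\leq n\}$. Assign the index $i_w=3w-1$ to vertex $w$. For $i<j$, let $\langle i,x;j,y\rangle$ denote the blackout $(i-x,j+y;j-i)$. Apply Lemma~\ref{lem_black} to the following blackouts:
\begin{enumerate}
\item $(i,L+1;n-i)$ for $1\leq i<n$;
\item $\langle i_w-1,\epsilon';i_w,\epsilon\rangle$ and $\langle i_w,\epsilon;i_w+1,\epsilon'\rangle$ for each vertex $w$;
\item $\langle i_w,\epsilon;i_{w'},\epsilon\rangle$ for each edge $\{w,w'\}$ with $w<w'$.
\end{enumerate}

Consider a policy with $n$ updates, and write $g_i=i-\gamma_i$ and $r_i=i+\rho_i$. Then $\rho_i\geq0$. The blackouts of type 1 say exactly that $\gamma_i\geq0$ for $i<n$. Given this, only the spans $i,\dots,j$ can lie in a listed blackout $\langle i,x;j,y\rangle$. As the spans are ordered, that blackout says exactly that
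\begin{align}\label{eq_or}
\gamma_i\geq x\quad\text{or}\quad\rho_j\geq y.
\end{align}
Expanding (\ref{eq_S}), with $\rho_{n+1}=0$, gives
\begin{align}\label{eq_expand}
S=n+1+2\sum_{i=1}^n\left(\gamma_i+\rho_i-\gamma_i\rho_i+\gamma_i\rho_{i+1}\right).
\end{align}

For vertex sets $V_1$ and $V_2$, define the {\it canonical} spans by
\begin{align}
\gamma_{i_w}&=\epsilon{\bf1}\{w\in V_1\},&\rho_{i_w+1}&=\epsilon'{\bf1}\{w\notin V_1\},\nonumber\\
\rho_{i_w}&=\epsilon{\bf1}\{w\in V_2\},&\gamma_{i_w-1}&=\epsilon'{\bf1}\{w\notin V_2\},\nonumber
\end{align}
with all other $\gamma_i$ and $\rho_i$ equal to zero. All products $\gamma_i\rho_{i+1}$ vanish. A vertex contributes $2\epsilon'$ to the sum in (\ref{eq_expand}) if it is in neither set, $\epsilon+\epsilon'$ if it is in one, and $2\epsilon-\epsilon^2$ if it is in both. The last two numbers both equal $2\epsilon'+\epsilon^2$. So the canonical spans have
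\begin{align}\label{eq_canon}
S=n+1+4V\epsilon'+2\epsilon^2|V_1\cup V_2|<n+2.
\end{align}
If $V_1=V_2$ is a vertex cover, they satisfy all conditions (\ref{eq_or}), and are feasible by Lemma~\ref{lem_black}.

Conversely, given a feasible policy with $n$ updates, let $V_1=\{w:\gamma_{i_w}\geq\epsilon\}$ and $V_2=\{w:\rho_{i_w}\geq\epsilon\}$. By the blackouts of type 3, $V_1\cup V_2$ is a vertex cover. By those of types 1 and 2, each of the first $n-1$ spans contains its canonical span. Shrink these to the canonical spans, and shrink the last span to the point $r_n\geq n$. This does not increase $S$. The terms involving $r_n$ are now $(r_n-n+1)^2+(n+1-r_n)^2$, which is least at $r_n=n$. So the policy has $S$ at least equal to the value in (\ref{eq_canon}).

Finally, if a policy has fewer than $n$ updates, shrinking each span to its right end shows that $S\geq(n+1)^2/n>n+2$. The optimal $S$ is therefore given by (\ref{eq_canon}), with $|V_1\cup V_2|$ equal to the size of a minimum vertex cover. With $d_m=1/(2M)$, the instance has polynomial size, and its data become polynomially bounded integers after rescaling time. This proves strong NP-hardness.
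\end{Proof}

\section{Numerical Results}

We first revisit two examples from \cite{AU17}, with two half-duplex hops, infinite batteries, $d_1=1$ and $d_2=2$. Arrival times in this section are real times. Let the source harvest at $[0,4,4,9,13]$ and the relay at $[1,3,6,10,12]$, with $T=16$. Then ${\bm e}=[0,4,7,10,13]$ and $n^*=5$. The schedule ${\bm c}^{(5)}=[1,4,7,10,13]$ is the one found in \cite{AU17}, and has total age $62$. The other candidate, ${\bm c}^{(4)}=[2,5,8,11]$, has total age $61$. It is optimal by Corollary~\ref{cor_inf}, although it leaves usable energy unspent.

With arrivals $[2,6,7,11,13]$ and $[1,4,9,10,15]$, and $T=19$, case (a) gives the optimal schedule $[3,6,9,12,15]$, with total age $75.5$. The solution reported in \cite{AU17} corresponds to $[2.5,6,9,12,15]$, with total age $75.75$. The small difference arises because the substitution in \cite[Theorem~3]{AU17} shifts the transmission times by $d_1$ but not the origin, which amounts to an initial age of $d_1$.

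Next, take three half-duplex hops with delays $(2,1,1)$, infinite batteries and $T=16.5$, so that $D=4$ and $\Delta=3$. Nodes 1 and 2 each harvest two packets at time $0$, and node 3 harvests two at time $13$. Two updates can be delivered, with hop start times $(9,11,13)$ and $(12,14,15)$. A just-in-time policy can deliver only one, since $e_1=10$ and $e_2=13>L$. So just-in-time forwarding is infeasible if both updates are prescribed. Nor can it match the two-update policy at every instant: this would require $c_1=10$ at time $14$, and $c_1=12$ at time $16$. Still, the schedule $c_1=10$ of Theorem~\ref{thm_main} lowers the total age from $112.125$ to $111.125$.

Finally, take two half-duplex hops with $d_1=d_2=1$, unit batteries and $T=32$. The source harvests at $[0,9]$ and the relay at $[11,21]$. A just-in-time policy cannot start before time $10$, so the source loses a packet. The best such policy has $c_1=15$ and total age $287$. If the source instead sends at times $9$ and $20$, and the relay at $11$ and $21$, the first update waits one time unit and the total age is $222$. With batteries of size two, the schedule $[10,20]$ of Theorem~\ref{thm_main} achieves $212$.

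\section{Conclusions}

In offline line networks with fixed delays and interference among consecutive hops, letting updates wait is worth at most one unit of battery capacity per node, under every non-decreasing age penalty. With infinite batteries, the network thus reduces to one combined node, and one of two explicit schedules is optimal. With batteries of size at least $B$, just-in-time forwarding loses a factor of at most $1+1/B$ in total age, and this is tight. Exact minimization of the total age is polynomial for two half-duplex hops, and strongly NP-hard in general. Our hardness proof uses growing numbers of hops and growing batteries. It leaves open the exact complexity for a fixed number $M\geq3$ of hops, and for unit batteries.

\end{document}
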